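# Sharp limits on reversible jump algorithms for autoregression with Laplace errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin (2023) proved geometric ergodicity for a reversible jump algorithm that selects the order of an autoregression with Laplace errors. This article determines how the convergence rate depends on the sample size $n$. The maximal order and the number of covariates are fixed, and the data come from a stable autoregression whose errors have light tails and a positive Lipschitz density. With high probability, every sampler that holds the latent scale variables fixed while changing the order has a stationary switching rate of at most $n^{-1/2}\exp\{(1+o(1))\sqrt{2\log n}\}$. The constant 2 is optimal. For Qin's algorithm, the exact polynomial exponent of the relaxation time is found. It can be as large as half the maximal order, and no birth proposal lowers it. The nontrivial within-model Gibbs samplers have spectral gaps of exact order $1/\log n$, so Qin's decomposition bound is accurate here to a factor of order $\log n$.

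## 1 Introduction

A reversible jump algorithm (Green, 1995) combines moves within a model with moves between models. Qin (2023) bounded the $L^2$ convergence rate of such an algorithm by a product of within-model and between-model terms, and deduced geometric ergodicity for three practical samplers. That work asks for sharp rates for practical algorithms and whether its bound can be sharpened. It also suggests using the between-model spectral gap to choose proposals.

The present article answers these questions, as $n\to\infty$, for the sampler in Supplement II of that work. The model is an autoregression of unknown order with Laplace errors. The errors are represented as scale mixtures of normals, and the latent scales stay fixed during births and deaths.

The latent scales turn out to be very informative. Conditioning on them multiplies the posterior precision of the coefficients by about $(\log n)/2$, regardless of the design and the true error density. Within a model this costs only a logarithmic factor. Between models it can cost a factor of almost $\sqrt n$. A coefficient can be deleted only when it is within about $\sqrt2$ posterior standard deviations of zero, while a coefficient whose presence is in doubt lies about $\sqrt{\log n}$ standard deviations away.

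For a fixed model, geometric ergodicity of Gibbs samplers of this type is due to Choi and Hobert (2013) and Khare and Hobert (2012). These results, like that of Qin (2023), do not identify the rate as a function of $n$. The decomposition technique is developed further in Qin (2025). Large-sample analyses of other data augmentation algorithms include Qin and Hobert (2019) and Johndrow et al. (2019). The latter derive slow mixing from a mismatch between conditional and marginal scales, an idea rooted in Liu, Wong and Kong (1994). Yang, Wainwright and Jordan (2016) study model selection chains with the parameters integrated out, and Jiao, Flouris and Yang (2026) study the efficiency of trans-model chains. Model moves that condition on latent variables were used in binary regression by Holmes and Held (2006), and Lamnisos, Griffin and Steel (2009) observed empirically that they can mix poorly. I know of no earlier sharp rate for this effect.

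Section 2 describes the algorithm and the results that are used. The main theorems are proved in Section 3. Section 4 gives examples that attain the bounds and a modified algorithm that avoids them. Section 5 discusses limitations, and two technical proofs are in the appendices.

### 1.1 Lower bounds and exact rates: An overview

Fix integers $p\ge0$ and $\bar k\ge1$. For $i=1,\dots,n$, let $x_i\in\mathbb R^p$ and
$$z_i=(x_i^\top,y_{i-1},\dots,y_{i-\bar k})^\top,\qquad r_i(\theta)=y_i-z_i^\top\theta .$$
For $0\le k\le\bar k$, let $\Theta_k$ be the set of $\theta\in\mathbb R^{p+\bar k}$ whose last $\bar k-k$ coordinates vanish. Model $k$ states that, for some $\theta\in\Theta_k$, the $r_i(\theta)$ are iid Laplace with unknown scale. Let $\Pi$ be the joint posterior of the order $K$, the parameters, and the latent vector $U\in(0,\infty)^n$. It is specified in Section 2.

The data are assumed to satisfy the following conditions. The true errors need not be Laplace.

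- **(A1)** $y_i=z_i^\top\theta^0+\varepsilon_i$, with fixed starting values. The $\varepsilon_i$ are iid with mean zero, a finite exponential moment of $|\varepsilon_i|$, and a positive Lipschitz density $f$.
- **(A2)** The $x_i$ are nonrandom and bounded, and the eigenvalues of $n^{-1}\sum_i x_ix_i^\top$ are bounded away from zero for large $n$. The vector $\theta^0$ may depend on $n$. It stays in a compact set on which the autoregressive polynomial has no root in the closed unit disk.

For a $\Pi$-invariant Markov transition kernel (Mtk) $P$, let $\|P\|$ be its operator norm on the mean-zero functions in $L^2(\Pi)$. Define the switching rate and the relaxation time by
$$\operatorname{sw}(P)=\Pr\{K(1)\ne K(0)\},\qquad t_{\rm rel}(P)=\min\{t:\|P^t\|\le1/2\},$$
where the probability refers to the stationary chain.

**Theorem 1.** *Assume (A1) and (A2). With probability $1-O(1/n)$ over the data, every $\Pi$-invariant Mtk $P$ that leaves $U$ unchanged whenever it changes $K$ satisfies*
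$$\operatorname{sw}(P)\le n^{-1/2}\exp\left\{(1+o(1))\sqrt{2\log n}\right\}.$$

The theorem permits any jump size and any update of the parameters, including an exact draw of the order and all parameters given $U$. If two models each have posterior probability $n^{-o(1)}$, it forces $t_{\rm rel}(P)\ge n^{1/2-o(1)}$ by (5) below. Proposition 10 shows that the constant 2 cannot be reduced.

For the second result, let $\hat\theta_k$ minimize $D(\theta)=\sum_i|r_i(\theta)|$ over $\Theta_k$. Put
$$m_k=\frac{D(\hat\theta_k)}n,\qquad b_k=\frac k2+\frac{n\log m_k}{\log n},$$
so that $b_k$ is a rescaled Bayesian information criterion. For $k\ge1$, define the rescaled score statistic
$$\chi_k=\frac{\big|\sum_i\operatorname{sgn}\{r_i(\hat\theta_{k-1})\}\,y_{i-k}\big|}{\sqrt{n\,m_{k-1}h_k}\,\log n},\qquad h_k=\frac1n\sum_i f\big(z_i^\top(\hat\theta_{k-1}-\theta^0)\big)\,y_{i-k}^2 .$$
Finally, let
$$\mathcal X=\max_{1\le k\le\bar k}\left\{b_{k-1}+\frac{(1-\chi_k)_+^2}2-\max\Big(\min_{j<k}b_j,\ \min_{j\ge k}b_j\Big)\right\}.$$

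**Theorem 2.** *Assume (A1) and (A2), and let $P$ be Qin's algorithm with fixed positive move probabilities. With probability $1-O(1/n)$ over the data, the following hold.*

1. *For every birth proposal, $t_{\rm rel}(P)\ge n^{\mathcal X-o(1)}$.*
2. *For the full conditional birth proposal, $t_{\rm rel}(P)=n^{\mathcal X+o(1)}$. Moreover, $\mathcal X\le\bar k/2$.*
3. *For every birth proposal, the two sides of Qin's bound (3) differ by a factor of at most $O(\log n)$.*

## 2 Preliminaries

Write $\ell=\log n$. The constants $c,C>0$ and the symbols $O$, $o$ and $\asymp$ depend only on the quantities held fixed. They are uniform in $\theta^0$, in the proposal, and in data belonging to the event $\mathcal E_n$ of Lemma 3. Throughout, $n$ is large.

### 2.1 The model and the algorithm

In Qin's model the errors have density $(4\sqrt\tau)^{-1}e^{-|x|/(2\sqrt\tau)}$. The prior consists of a fixed positive mass function $f_K$ for the order, the density $1/\tau$ for $\tau$, and $\theta\sim\mathrm N(0,\sigma^2\tau I)$ on $\Theta_k$. Use the coordinates
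$$\xi=(\rho,\psi)=\tau^{-1/2}(1,\theta),\qquad e_i=\rho y_i-z_i^\top\psi=\rho\,r_i(\theta).$$
Let $\nu(u)\propto u^{-3/2}e^{-1/(8u)}$ be the Lévy probability density. It satisfies $\int\nu(u)\exp(-ue^2/2)\,du=\exp(-|e|/2)$ for real $e$. Let $\mathsf n_k$ be the $\mathrm N(0,\sigma^2I)$ density on $\Theta_k$. Then $\Pi$ has density
$$\pi(k,\xi,u)\propto f_K(k)\,\mathsf n_k(\psi)\,\rho^{n-1}\prod_i\nu(u_i)\exp(-u_ie_i^2/2).\tag{1}$$
Denote by $\Phi_k$ the conditional distribution given $K=k$.

Given $(k,\xi)$, the $U_i$ are independent with densities $\nu_{e_i}$, where
$$\nu_e(u)=\nu(u)\exp(|e|/2-ue^2/2).$$
Let $M=\sum_iu_iz_iz_i^\top$, and let $M_k$ be its block corresponding to $\Theta_k$. Let $R_k$ and $\mu_k$ be the minimum and the minimizer of $\sum_iu_ir_i(\theta)^2+|\theta|^2/\sigma^2$ over $\Theta_k$. Given $(k,u)$, the variable $\rho^2R_k$ is chi-square with $n$ degrees of freedom, and
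$$\psi\mid\rho\sim\mathrm N\big(\rho\mu_k,(M_k+\sigma^{-2}I)^{-1}\big).\tag{2}$$

Qin's algorithm chooses an update, a birth or a death with probabilities $q_U(k)$, $q_B(k)$ and $q_D(k)$. These are positive whenever the move is available. The update $P_k$ draws $U$ given $\xi$ and then $\xi$ given $U$. A birth proposes one more coefficient, and a death removes the last one. Both keep all other variables fixed and use the Metropolis–Hastings–Green acceptance probability. The *full conditional proposal*, used in Qin's simulation, draws the new coefficient from its conditional distribution in the larger model.

### 2.2 Known results

Let $\bar P(k,k')=\Pr\{K(1)=k'\mid K(0)=k\}$ for the stationary chain, and define $\overline{P^*P}$ in the same way from $P^*P$. Suppose that $P$ dominates $c_kP_k$ within model $k$. Theorem 7 of Qin (2023) and the proof of Theorem 1 there give
$$1-\|P\|^4\ge\big(\min_kc_k\big)^2\big(1-\max_k\|P_k\|^2\big)\operatorname{Gap}(\overline{P^*P}),\tag{3}$$
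$$\overline{P^*P}(k,k')\ge c_k\bar P(k,k').\tag{4}$$
Here $\|P_k\|$ is the norm on the mean-zero functions in $L^2(\Phi_k)$, and Gap is the right spectral gap of a reversible Mtk. In the other direction, testing $P^t$ on the centered indicator of a set $\mathsf A$ gives, for the stationary chain $X$,
$$1-\|P^t\|\le t\,\frac{\Pr\{X(0)\in\mathsf A,\ X(1)\notin\mathsf A\}}{\Pi(\mathsf A)\Pi(\mathsf A^c)}.\tag{5}$$

Two classical facts are also needed. First, a reversible Mtk with conductance $\kappa$ has gap at least $c\kappa^2$ for an absolute constant $c$ (Lawler and Sokal, 1988). The conductance is the infimum, over sets of probability at most $1/2$, of the stationary flow out of the set divided by its probability. Second, if a probability measure $\mu$ has a log-concave density, then so do its marginals, and
$$\mu\{(1-\lambda)\mathsf A+\lambda\mathsf B\}\ge\mu(\mathsf A)^{1-\lambda}\mu(\mathsf B)^\lambda,\qquad0<\lambda<1$$
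(Prékopa, 1973).

## 3 Convergence Analysis

### 3.1 The data and the posterior

Put $v_i=(y_i,z_i^\top)^\top$ and
$$G(\theta)=\sum_i\operatorname{sgn}\{r_i(\theta)\}z_i,\qquad H(\theta)=\frac1n\sum_if\big(z_i^\top(\theta-\theta^0)\big)z_iz_i^\top .$$
The next two lemmas are uniform versions of familiar approximations for least absolute deviations (see Pollard, 1991). They are proved in the appendices.

**Lemma 3.** *Under (A1) and (A2), there is an event $\mathcal E_n$ of probability $1-O(1/n)$ on which the following hold.*

*(i) $\max_i|v_i|\le C\ell$, $\sum_i|v_i|^4\le Cn$, and $\sum_iv_iv_i^\top\succeq cnI$.*

*(ii) Let $E(t)=nt^2+\ell^3\sqrt{nt}+\ell^4$. For all $|\theta|\le\ell$ and $|\Delta|\le t\le1$,*
$$\#\{i:|r_i(\theta)|\le t\}\le C(nt+\ell^2),\tag{6}$$
$$\Big\|\sum_{|r_i(\theta)|\le t}z_iz_i^\top-2ntH(\theta)\Big\|\le CE(t),\tag{7}$$
$$|G(\theta+\Delta)-G(\theta)+2nH(\theta)\Delta|\le CE(t).\tag{8}$$

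From here on the data lie in $\mathcal E_n$. By (i), $H$ is Lipschitz with a bounded constant. Its eigenvalues are $\asymp1$ for bounded $\theta$, because $f$ is positive and the terms with $|z_i|>L$ contribute at most $Cn/L^2$ to $\sum_iz_iz_i^\top$.

For $n^{-3/4}\le\delta\le1$, (6), (7) and integration by parts give
$$\sum_{|r_i(\theta)|\le\delta}(1+|z_i|^2)\le Cn\delta,\qquad\sum_{|r_i(\theta)|>\delta}\frac{z_iz_i^\top}{|r_i(\theta)|}=2n\log(1/\delta)H(\theta)+O(n).\tag{9}$$
The error is $O(n)$ because $\int_\delta^1E(t)t^{-2}dt=O(n)$. Integrating (8) along a segment gives, for bounded $\theta$ and $|\Delta|\le1$,
$$D(\theta+\Delta)-D(\theta)=-G(\theta)^\top\Delta+\{1+O(|\Delta|)+o(1)\}\,n\Delta^\top H(\theta)\Delta+o(1).\tag{10}$$

Let $d=p+k$, $\hat\rho_k=2/m_k$ and $\hat\xi_k=\hat\rho_k(1,\hat\theta_k)$. Let $H_k$ be the block of $H(\hat\theta_k)$ corresponding to $\Theta_k$. Let $\mathcal N_k$ be the normal distribution of $\xi$ under which
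$$\rho\sim\mathrm N(\hat\rho_k,\hat\rho_k^2/n)\qquad\text{and}\qquad\psi-\rho\hat\theta_k\sim\mathrm N(0,\hat\rho_kH_k^{-1}/n)$$
are independent.

**Lemma 4.** *(i) $|\hat\theta_k|\le C$, $m_k\asymp1$, and $\Pi(K=k)\asymp n^{-b_k}/\sum_jn^{-b_j}$.*

*(ii) The density $\phi_k$ of $\xi$ under $\Phi_k$ is log-concave. At distance $t$ from $\hat\xi_k$ it is at most $Cn^{(d+1)/2}e^{-cn\min(t^2,t)}$. Also, $\Phi_k(|\xi-\hat\xi_k|\ge t)\le Ce^{-cn\min(t^2,t)}$.*

*(iii) The ratio of $\phi_k$ to the density of $\mathcal N_k$ is $\asymp1$ when $|\xi-\hat\xi_k|\le n^{-1/2}$. For each fixed $C_0$, it is $n^{o(1)}$ when $|\xi-\hat\xi_k|\le C_0\sqrt{\ell/n}$.*

### 3.2 The information in the latent variables

Under $\mathcal N_k$, the precision of $\psi$ given $\rho$ is $nH_k/\hat\rho_k$. The next lemma shows that the precision in (2) is about $\ell/2$ times as large.

**Lemma 5.** *Let $\theta\in\mathbb R^{p+\bar k}$ be bounded and let $\rho\asymp1$. Draw $U_i\sim\nu_{\rho r_i(\theta)}$ independently, and put $M^0=n\ell H(\theta)/(2\rho)$.*

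*(i) $\omega^\top M\omega/\omega^\top M^0\omega\to1$ in probability, at a rate that is uniform over unit vectors $\omega$.*

*(ii) For fixed $\epsilon>0$, $(1-\epsilon)M^0\preceq M\preceq n^8I$ with probability at least $1-2n^{-2}$.*

*Proof.* Put $w_i=\omega^\top z_i$, $J=\omega^\top M\omega$ and $J_0=\omega^\top M^0\omega\asymp n\ell$. The Laplace transform of $\nu$ gives
$$-\log\mathrm E\,e^{-\eta J}=\sum_i\frac{\eta w_i^2}{\sqrt{e_i^2+2\eta w_i^2}+|e_i|}.$$
Let $1/(n\ell^2)\le\eta\le\ell^3/n$. The terms with $|r_i|\le\sqrt\eta$ are each at most $\sqrt\eta|w_i|$, so they sum to $O(\eta n)$ by (9). Every other term is at most $\eta w_i^2/(2\rho|r_i|)$. When $|r_i|>\ell^2\sqrt\eta$, the term is $1-o(1)$ times this value, because $|w_i|\le C\ell$. Applying (9) at both thresholds yields
$$-\log\mathrm E\,e^{-\eta J}=(1+o(1))\,\eta J_0 .$$
The choices $\eta=1/J_0$ and $\eta=2/J_0$ give $\mathrm E(e^{-J/J_0}-e^{-1})^2\to0$, which proves (i).

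With $\eta=\ell^3/n$, Markov's inequality gives $\Pr\{J\le(1-\epsilon/2)J_0\}\le e^{-\ell^3}$. Since $\nu_e/\nu$ is nonincreasing, $\Pr(U_i>t)\le\int_t^\infty\nu\le t^{-1/2}$. Hence, outside an event of probability $n^{-2}$, $\max_iU_i\le n^6$ and $\|M\|\le Cn^7$. A union bound over an $n^{-8}$-net of unit vectors proves (ii). ∎

### 3.3 The rate of model switches

Fix $1\le j\le k$. In model $k$, let $a$ denote the last $j$ free coordinates of $\psi$, and let $\hat a$ be their value at $\hat\xi_k$. When $j=1$, put
$$s_k^2=\frac{\hat\rho_k(H_k^{-1})_{dd}}n,\qquad\hat x=\frac{\hat a}{s_k\sqrt\ell},\qquad W(\gamma)=\Pi(K=k,\ |a|\le\gamma s_k).$$

**Lemma 6.** *Fix $\gamma>0$. If $j\ge2$, then $\Pi(K=k,|a|\le\gamma n^{-1/2})\le n^{-1+o(1)}$. If $j=1$, then*
$$W(\gamma)\le n^{-1/2}e^{(\gamma+o(1))\sqrt\ell}.\tag{11}$$
*If in addition $\hat x$ is bounded, then*
$$W(\gamma)=\Pi(K=k-1)\,n^{-1/2}e^{(\gamma|\hat x|+o(1))\sqrt\ell}.\tag{12}$$

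*Proof.* If $|\hat a|>C_1\sqrt{\ell/n}$ with $C_1$ large, the probabilities are at most $n^{-2}$ by Lemma 4(ii). So assume $|\hat a|=O(\sqrt{\ell/n})$.

Let $g$ be the density of the measure $\Pi(K=k,\ a\in\cdot)$. Setting $a=0$ in (1) gives the Savage–Dickey relation (Dickey, 1971)
$$g(0)\asymp\Pi(K=k-j)\le1 .$$
For $|a|=O(\sqrt{\ell/n})$, $g(a)$ equals $n^{o(1)}\Pi(K=k)$ times the marginal density of $a$ under $\mathcal N_k$. Indeed, that normal density is at least $n^{-C}$ in this range. For $C_0$ large, the region outside the ball of Lemma 4(iii) contributes at most $n^{-C-1}$ to either marginal density.

The normal density varies by a factor $e^{O(\sqrt\ell)}$ over $|a|\le\gamma n^{-1/2}$. Thus $g\le n^{o(1)}$ there, which proves the claim for $j\ge2$.

Let $j=1$. The variance of $a$ under $\mathcal N_k$ is $s_k^2+\hat a^2/n=(1+o(1))s_k^2$. Therefore, uniformly for $|x|\le1$,
$$\ell^{-1}\log g(xs_k\sqrt\ell)=\tfrac12+\ell^{-1}\log\Pi(K=k)-\tfrac12(x-\hat x)^2+o(1).\tag{13}$$
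The left side is concave in $x$. Its chord slopes near zero lie between those over $[\delta,2\delta]$ and $[-2\delta,-\delta]$, for every fixed small $\delta$. Consequently, for $|a|\le\gamma s_k$,
$$\log g(a)-\log g(0)=(\hat x+o(1))\sqrt\ell\,a/s_k .$$
Integration gives (12).

Now fix $\epsilon>0$. If $|\hat x|\le1+\epsilon$, then (12) gives (11) with $\gamma(1+\epsilon)$ in the exponent. If $|\hat x|>1+\epsilon$, then (13) gives $g\le1$ on the window, so $W(\gamma)\le Cn^{-1/2}$. Letting $\epsilon\downarrow0$ proves (11). ∎

*Proof of Theorem 1.* Consider a switch between $k$ and $k-j$, in either direction. On this event $U(0)=U(1)$. The law of $U(0)$ restricted to the event is therefore dominated by both $\pi(k,u)\,du$ and $\pi(k-j,u)\,du$. So the event has probability at most
$$\mathrm E_\Pi\big[\mathbf 1\{K=k\}\min(1,B)\big],\qquad B=\frac{\pi(k-j,U)}{\pi(k,U)}.\tag{14}$$

By (2), given $(k,u,\rho)$ the vector $a$ is normal, say $\mathrm N(\bar a,\Sigma)$. Integrating (1) gives
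$$\pi(k,u)\propto f_K(k)\,\sigma^{-d}\det(M_k+\sigma^{-2}I)^{-1/2}R_k^{-n/2}\prod_i\nu(u_i).$$
The Schur complement identities then show that
$$B\asymp(\det\Sigma)^{-1/2}\left(1+\frac{\bar a^\top\Sigma^{-1}\bar a}{\rho^2R_k}\right)^{-n/2}.\tag{15}$$

Fix $0<\epsilon<1/10$, and let $\mathcal G$ be the event that
$$\rho^2R_k\le(1+\epsilon)n,\qquad\frac{n\ell}{2(1+\epsilon)\hat\rho_k}H_k\preceq M_k\preceq n^8I .$$
This event depends only on $(u,\rho)$. Lemmas 4(ii) and 5(ii) and the chi-square tail bound give $\Phi_k(\mathcal G^c)=O(n^{-2})$. On $\mathcal G$, $cn^{-8}I\preceq\Sigma\preceq C(n\ell)^{-1}I$.

*Case $j\ge2$.* On $\mathcal G$, $B\le Cn^{4j}(1+c\ell|\bar a|^2)^{-n/2}$. For a large constant $\gamma$, this is at most $n^{-2}$ when $|\bar a|>\gamma n^{-1/2}$. When $|\bar a|\le\gamma n^{-1/2}$, the conditional probability of $|a|\le2\gamma n^{-1/2}$ is at least $1/2$. By Lemma 6, (14) is at most $n^{-1+o(1)}$.

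*Case $j=1$.* On $\mathcal G$, $\Sigma\le\Sigma_0:=2(1+\epsilon)s_k^2/\ell$. If also $|\bar a|>\gamma s_k$, then
$$B\le C\Sigma^{-1/2}\left(1+\frac{\gamma^2s_k^2}{(1+\epsilon)n\Sigma}\right)^{-n/2}.$$
For fixed $\gamma$ and large $n$, the right side is increasing in $\Sigma\in(0,\Sigma_0]$. Hence
$$B\le n^{1/2-\gamma^2/\{4(1+\epsilon)^2\}+o(1)}.$$
For $\gamma_1=\sqrt2(1+2\epsilon)$ this is at most $n^{-c_\epsilon}$ with $c_\epsilon>0$. For $\gamma=4$ it is at most $n^{-2}$.

On $\mathcal G\cap\{|\bar a|\le\gamma s_k\}$, the conditional probability of $|a|\le\gamma s_k$ is at least $1/3$. Splitting at $|\bar a|=\gamma_1s_k$ and $|\bar a|=4s_k$ therefore bounds (14) by
$$3W(\gamma_1)+3n^{-c_\epsilon}W(4)+O(n^{-2})\le n^{-1/2}e^{(\gamma_1+o(1))\sqrt\ell}.$$
Sum over the finitely many pairs of models and let $\epsilon\downarrow0$. ∎

### 3.4 Within-model moves

**Proposition 7.** *For every $k$, $1-\|P_k\|^2\ge c/\ell$. If $p+k\ge1$, then also $1-\|P_k\|^2\le C/\ell$.*

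The lower bound uses the conductance method of Lovász and Simonovits (1993). Step 2 adapts the isoperimetric argument of Bobkov (1999).

*Proof.* Let $Q$ be the Mtk of the marginal chain $\xi\to U\to\xi'$, and let $\mu$ be its stationary distribution. The operator $P_k$ is a product of two orthogonal projections. So $Q$ is reversible and positive semi-definite, and
$$1-\|P_k\|^2=\operatorname{Gap}(Q)=\inf_\varphi\frac{\mathrm E\operatorname{var}\{\varphi(\xi)\mid U\}}{\operatorname{var}\varphi(\xi)}.$$

For the upper bound, take $\varphi=\sin\{\sqrt n(\theta_1-\hat\theta_{k,1})\}$. Its variance is at least $c$ by Lemma 4(iii). The numerator is at most $\mathrm E\min\{4,n(\theta_1-\mu_{k,1})^2\}$. This is at most $C/\ell$ by (2) and Lemmas 4(ii) and 5(ii).

*Step 1: overlap.* Let $e_i$ and $e_i'$ correspond to $\xi$ and $\xi'$, and let $t=|\xi-\xi'|$. The negative logarithm of the Hellinger affinity of the two laws of $U$ is
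$$\frac12\sum_i\left(\sqrt{\frac{e_i^2+e_i'^2}2}-\frac{|e_i|+|e_i'|}2\right)\le\sum_i\min\left(t|v_i|,\frac{t^2|v_i|^2}{|e_i|}\right).$$
This is always at most $Cnt$. Let $\mathsf B_0$ be a ball of small fixed radius about $\hat\xi_k$. For $\xi\in\mathsf B_0$, $|v_i|\le C(|r_i|+|z_i|)$. Using (9) with $\delta=n^{-1/2}$ then bounds the sum by $C(\sqrt n\,t+n\ell t^2)$.

It follows that $Q(\xi,\cdot)$ and $Q(\xi',\cdot)$ are within $1/2$ in total variation in two situations: when $t\le\delta_1:=c/n$, and when $\xi\in\mathsf B_0$ and $t\le\delta_2:=c/\sqrt{n\ell}$.

*Step 2: isoperimetry.* Let $\mathsf S_1$ and $\mathsf S_2$ be at distance at least $\delta$. Suppose $q=\mu(\mathsf S_1)\in(0,1/2]$, and put $L=\log(1/q)$. By Lemma 4(ii), an open ball $\mathsf B$ of radius $r=C\max(\sqrt{L/n},L/n)$ has $\mu(\mathsf B^c)\le q/8$.

With $\lambda=\delta/(\delta+3r)$, the sets $(1-\lambda)\mathsf S_1+\lambda\mathsf B$ and $(1-\lambda)\mathsf S_2+\lambda\mathsf B$ are disjoint. Log-concavity gives
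$$q(1+\lambda L)+\mu(\mathsf S_2)\le q^{1-\lambda}+\mu(\mathsf S_2)^{1-\lambda}\le\mu(\mathsf B)^{-\lambda}\le1+\lambda q/4 .$$
Therefore
$$1-\mu(\mathsf S_1)-\mu(\mathsf S_2)\ge\lambda qL/2\ge cq\min(L,\ \delta\sqrt{nL},\ \delta n).\tag{16}$$

*Step 3: conductance.* Let $0<\mu(\mathsf S)\le1/2$, and define
$$\mathsf S_1=\{\xi\in\mathsf S:Q(\xi,\mathsf S^c)<1/4\},\qquad\mathsf S_2=\{\xi\notin\mathsf S:Q(\xi,\mathsf S)<1/4\}.$$
Let $\mathsf S_3$ be the remaining set. By reversibility, the flow out of $\mathsf S$ is at least $\mu(\mathsf S_3)/8$. We may assume $q=\mu(\mathsf S_1)\ge\mu(\mathsf S)/2$, since otherwise $\mu(\mathsf S_3)\ge\mu(\mathsf S)/2$.

Choose $c_0>0$ with $\mu(\mathsf B_0^c)\le e^{-2c_0n}$. If $q\le e^{-c_0n}$, then (16) with $\delta_1$ gives $\mu(\mathsf S_3)\ge cq$. Otherwise, apply (16) to $\mathsf S_1\cap\mathsf B_0$ and $\mathsf S_2$ with $\delta_2$, which gives
$$\mu(\mathsf S_3)\ge cq/\sqrt\ell-qe^{-c_0n}.$$
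The conductance is thus at least $c/\sqrt\ell$, and $\operatorname{Gap}(Q)\ge c/\ell$. ∎

### 3.5 Between-model moves

Consider a birth from model $k-1$ at the state $(\xi,u)$. Put
$$w_i=y_{i-k},\qquad S=\sum_iu_ie_iw_i,\qquad J=\sum_iu_iw_i^2 .$$
Integrating the new coordinate $a$ out of (1) gives the conditional odds of model $k$,
$$\Lambda=\frac{f_K(k)}{f_K(k-1)}(1+\sigma^2J)^{-1/2}\exp\left\{\frac{S^2}{2(J+\sigma^{-2})}\right\}.$$
The integral of a minimum is at most the minimum of the integrals. So for any proposal, a birth occurs with probability at most $\min\{q_B(k-1),q_D(k)\Lambda\}$. The full conditional proposal attains this value, and its reverse death occurs with probability $\min\{q_D(k),q_B(k-1)/\Lambda\}$.

**Proposition 8.** *For $1\le k\le\bar k$,*
$$\mathrm E_{\Phi_{k-1}}\min(1,\Lambda)=n^{-(1-\chi_k)_+^2/2+o(1)}.$$

*Proof.* By Lemma 4(ii), $|\xi-\hat\xi_{k-1}|\le C_0\sqrt{\ell/n}$ outside an event of probability $n^{-2}$. It suffices to prove the claim conditionally on each such $\xi$. Write $\chi=\chi_k$ and $J_0=n\ell h_k/(2\hat\rho_{k-1})$. Changing the sign of $w$ if necessary, assume that the sum in the definition of $\chi$ is nonnegative.

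The function $\mathcal L(a)=-\frac12\sum_i|e_i-aw_i|$ is concave, with supergradient $\mathcal L'(a)=\frac12\sum_i\operatorname{sgn}(e_i-aw_i)w_i$. For $|a|=O(n^{-1/2})$, (8) gives
$$\mathcal L'(a)=\chi\sqrt{J_0\ell}+O(\sqrt{n\ell})=(\chi+o(1))\sqrt{J_0\ell}.\tag{17}$$

Let $\Pr_a$ be the law under which $U_i\sim\nu_{e_i-aw_i}$ independently. Then
$$\frac{d\Pr_a}{d\Pr_0}=\exp\{aS-a^2J/2-\mathcal L(a)+\mathcal L(0)\}.\tag{18}$$
Define $N_a$ by
$$S=aJ+\mathcal L'(a)+N_a.\tag{19}$$
By (18) and concavity, for every real $\beta$,
$$\mathrm E_a\exp(\beta N_a-\beta^2J/2)=\exp\{\mathcal L(a+\beta)-\mathcal L(a)-\beta\mathcal L'(a)\}\le1 .$$

This is the standard condition for self-normalized tail bounds (de la Peña, Klass and Lai, 2004). Cover $[n,n^8]$ by $O(\ell^2)$ intervals of the form $[J_*,(1+1/\ell)J_*]$. On each, apply Markov's inequality with $\beta=\pm t/\sqrt{J_*}$. For $0\le t\le2\sqrt\ell$, the result is
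$$\Pr\nolimits_a\big(|N_a|\ge t\sqrt J,\ n\le J\le n^8\big)\le C\ell^2e^{-t^2/2}.\tag{20}$$
Together with Lemma 5, this shows that for $|a|=O(n^{-1/2})$, with $\Pr_a$-probability tending to one,
$$J=(1+o(1))J_0\qquad\text{and}\qquad|N_a|\le\ell^{1/4}\sqrt J.\tag{21}$$

*Upper bound.* Fix $\epsilon>0$ and put $\chi'=\chi+\epsilon$. We show that the expectation is at most $n^{-(1-\chi')_+^2/2+o(1)}$, which is trivial if $\chi'\ge1$. Suppose $\chi'<1$. By Lemma 5(ii) and (17), outside an event of $\Pr_0$-probability $2n^{-2}$, we have $n\le J\le n^8$ and
$$\Lambda\le Cn^{-1/2}\exp\left\{\tfrac12\big(|N_0|/\sqrt J+\chi'\sqrt\ell\big)^2\right\}.$$
Divide $[0,(1-\chi')\sqrt\ell]$ into intervals of length at most one, and split according to the interval containing $|N_0|/\sqrt J$. Above this range use $\min(1,\Lambda)\le1$. By (20), the expectation is at most
$$n^{o(1)}\max_{0\le x\le1-\chi'}n^{\{(x+\chi')^2-1-x^2\}/2}=n^{-(1-\chi')^2/2+o(1)}.$$

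*Lower bound.* Put $x=(1-\chi)_++\epsilon$ and $a=x\sqrt{\ell/J_0}$. On the event (21), equations (17) and (19) give $S\ge(1+\epsilon/2)\sqrt{J\ell}$, so $\Lambda\ge1$. On the same event,
$$\log\frac{d\Pr_a}{d\Pr_0}=\frac{a^2J}2+aN_a+\{a\mathcal L'(a)-\mathcal L(a)+\mathcal L(0)\}\le\Big(\frac{x^2}2+o(1)\Big)\ell,$$
because the term in braces is nonpositive. The event therefore has $\Pr_0$-probability at least $n^{-x^2/2-o(1)}$. Letting $\epsilon\downarrow0$ in both bounds completes the proof. ∎

*Proof of Theorem 2.* The Mtk $\bar P$ moves only between neighboring orders, so it is reversible. Define
$$\Gamma=\min_{1\le k\le\bar k}\frac{\Pi(K=k-1)\,\bar P(k-1,k)}{\Pi(K<k)\,\Pi(K\ge k)}.$$
Any function of the order can be written as $\varphi(0)+\sum_k\{\varphi(k)-\varphi(k-1)\}\mathbf 1\{K\ge k\}$. The Cauchy–Schwarz inequality then gives $\operatorname{Gap}(\bar P)\ge\Gamma/\bar k$.

By (4) and Proposition 7, the right side of (3), with $c_k=q_U(k)$, is at least $c\Gamma/\ell$. By (5), $1-\|P^t\|\le t\Gamma$, so the left side is at most $4\Gamma$. This proves part 3 and gives
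$$\frac1{2\Gamma}\le t_{\rm rel}(P)\le\frac{C\ell}\Gamma .$$

The denominator in $\Gamma$ is within a factor of two of $\min\{\Pi(K<k),\Pi(K\ge k)\}$. Lemma 4(i) and Proposition 8 thus give $\Gamma\le n^{-\mathcal X+o(1)}$ for every proposal, with equality for the full conditional one. Finally, $m_k$ is nonincreasing in $k$. Hence $b_{k-1}-\min_{j<k}b_j\le(k-1)/2$, and $\mathcal X\le\bar k/2$. ∎

## 4 Examples

### 4.1 A seasonal autoregression

Take $p=0$, zero starting values, and
$$y_i=\alpha_ny_{i-\bar k}+\varepsilon_i,\qquad f(x)=\tfrac12e^{-|x|},\tag{22}$$
where $\alpha_n\ge0$ and $\sup_n\alpha_n<1$. The model is then correctly specified. Let $P$ be Qin's algorithm with the full conditional proposal.

**Proposition 9.** *Under (22), $\log t_{\rm rel}(P)/\log n$ converges in probability to*
$$\begin{cases}\min(t,\bar k/2)&\text{if }n\alpha_n^2/\log n\to t\in[0,\infty),\\[4pt]\{\bar k-1+(1-\kappa)_+^2\}/2&\text{if }n\alpha_n^2/\log n\to\infty\text{ and }2\sqrt n\,\alpha_n/\log n\to\kappa\in[0,\infty].\end{cases}$$

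As the signal grows, the exponent rises from $0$ to its largest possible value $\bar k/2$ and then falls to $(\bar k-1)/2$. A fixed positive coefficient at lag 12 gives a relaxation time of $n^{11/2+o(1)}$. Even with two models, the exponent reaches $1/2$.

*Proof.* Let $G_j$ be the $j$th coordinate of $G(0)$. The subsequences of $y$ indexed by the residue classes modulo $\bar k$ are independent. For $j<\bar k$, split $G_j=\sum_i\operatorname{sgn}(y_i)y_{i-j}$ by the class of $i$. Each part has second moment at most $\sum_{i,i'}|\mathrm E\,y_{i-j}y_{i'-j}|=O(n)$. So $G_j=O_P(\sqrt n)$.

By (10) and convexity, $\hat\theta_k=O_P(n^{-1/2})$ and $D(0)-D(\hat\theta_k)=O_P(1)$ for $k<\bar k$. With (8), this gives
$$b_k-b_0=k/2+o_P(1),\qquad\chi_k=o_P(1)\qquad(1\le k<\bar k).$$
It also shows that the numerator of $\chi_{\bar k}$ is $|G_{\bar k}|+O_P(\sqrt n)$.

Subtracting conditional means gives
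$$G_{\bar k}=\sum_i\big(1-e^{-\alpha_n|y_{i-\bar k}|}\big)|y_{i-\bar k}|+O_P(\sqrt n).$$
By Lemma 3(i), the sum is at least $cn\alpha_n$. If $\alpha_n\to0$, the sum is $(2+o_P(1))n\alpha_n$, and $H(0)\to I$ and $m_0\to1$ in probability. Thus $\chi_{\bar k}\to0$ in the first case and $\chi_{\bar k}\to\kappa$ in the second.

In the first case, minimizing (10) gives
$$D(0)-D(\hat\theta_{\bar k})=(1+o_P(1))\frac{|G(0)|^2}{4n}+o(1)=(t+o_P(1))\ell,$$
so $b_{\bar k}-b_0\to\bar k/2-t$. In the second case, (10) gives $D(0)-D(\hat\theta_{\bar k})\ge cG_{\bar k}^2/n-1$, so $b_{\bar k}-b_0\to-\infty$.

Substitute these limits into $\mathcal X$. In both cases the term $k=\bar k$ attains the limiting maximum and has the stated value. Theorem 2 completes the proof. ∎

The next result, with $t\uparrow1/2$, shows that the constant in Theorem 1 is optimal.

**Proposition 10.** *Under (22) with $\bar k=1$ and $n\alpha_n^2/\log n\to t\in(0,1/2)$,*
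$$\operatorname{sw}(P)\ge n^{-1/2}\exp\left\{(1-o_P(1))\sqrt{4t\log n}\right\}.$$

*Proof.* All limits are in probability. The preceding proof and (10) give $\Pi(K=0)\to1$, $\hat\theta_1/\alpha_n\to1$, $\hat\rho_0\to2$ and $\hat\rho_1-\hat\rho_0=O_P(\ell/n)$. They also give $\chi_1\to0$, $H_1\to1$ and $h_1\to1$. Hence $\hat x\to\sqrt{2t}$ and $s_1^2J_0/\ell\to1/2$.

Fix $0<\gamma<\sqrt2$. Consider a parameter value in model 1 with $|a|\le\gamma s_1$ and $|\rho-\hat\rho_1|\le C_0\sqrt{\ell/n}$. The conditional law of $U$ is $\Pr_a$. By (17), (19) and (21), with conditional probability tending to one,
$$|S|/\sqrt{J\ell}\le\gamma/\sqrt2+o(1).$$
Then $\Lambda\le1$, and a death occurs with probability at least $c$. For $C_0$ large, Lemma 4(ii) therefore gives $\operatorname{sw}(P)\ge c\{W(\gamma)-n^{-2}\}$. Apply (12) and let $\gamma\uparrow\sqrt2$. ∎

### 4.2 An algorithm that refreshes the latent variables

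The slow rates are not forced by the posterior distribution. The following algorithm is in the spirit of the automatic and informed samplers of Green (2003) and Gagnon (2021). With probability $1/2$, it applies $P_k$. Otherwise it proceeds as follows.

1. Draw $k'$ uniformly from $\{0,\dots,\bar k\}$, and draw $\xi'$ from the $\mathrm N(\hat\xi_{k'},I/n)$ density $g_{k'}$ on $\mathbb R\times\Theta_{k'}$.
2. Accept with probability $\min\{1,\pi(k',\xi')g_k(\xi)/[\pi(k,\xi)g_{k'}(\xi')]\}$. Here $\pi(k,\xi)$ is (1) with $u$ integrated out, and it is zero for $\rho\le0$.
3. Upon acceptance, redraw $U$ given $(k',\xi')$.

These steps form a Metropolis–Hastings move for $\Pi$, and the acceptance ratio is available in closed form.

**Proposition 11.** *Under (A1) and (A2), this algorithm has $t_{\rm rel}\le C\log n$ on $\mathcal E_n$.*

*Proof.* For $k\ne k'$, the stationary flow from $k$ to $k'$ is
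$$\frac1{2(\bar k+1)}\iint\min\big\{\Pi(K=k)\phi_k(\xi)g_{k'}(\xi'),\ \Pi(K=k')\phi_{k'}(\xi')g_k(\xi)\big\}\,d\xi\,d\xi'.$$
Restrict the integral to the balls of radius $n^{-1/2}$ about $\hat\xi_k$ and $\hat\xi_{k'}$. By Lemma 4(iii), the flow is at least $c\,\Pi(K=k)\Pi(K=k')$. The flow is also symmetric in $k$ and $k'$, so $\bar P$ is reversible with gap at least $c$. Now apply (3), (4) and Proposition 7. ∎

## 5 Discussion

For this sampler, no refinement of the decomposition bound can gain more than a factor of order $\log n$, and no birth proposal can improve the exponent obtained by the full conditional one. A faster switching rate than that of Theorem 1 requires changing the latent scales together with the order.

The results are asymptotic, with $p$ and $\bar k$ fixed. The factor $e^{\sqrt{2\log n}}$ exceeds $\sqrt n$ until $n$ is about 3000, so Theorem 1 says nothing about the simulation with $n=100$ in Qin (2023). Also, $t_{\rm rel}$ is a worst-case quantity, and the models that determine it can have very small posterior probability. Theorem 1, by contrast, describes the chain at stationarity.

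It remains open to find the limiting constant in Proposition 7, and to treat a maximal order or a number of covariates that grows with $n$.

## References

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Choi, H. M. and Hobert, J. P. (2013). Analysis of MCMC algorithms for Bayesian linear regression with Laplace errors. *J. Multivariate Anal.* 117.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. *Ann. Math. Statist.* 42.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Gagnon, P. (2021). Informed reversible jump algorithms. *Electron. J. Stat.* 15.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika* 82.

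Green, P. J. (2003). Trans-dimensional Markov chain Monte Carlo. In *Highly Structured Stochastic Systems*. Oxford University Press.

Holmes, C. C. and Held, L. (2006). Bayesian auxiliary variable models for binary and multinomial regression. *Bayesian Anal.* 1.

Jiao, X., Flouris, T. and Yang, Z. (2026). Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* 114.

Khare, K. and Hobert, J. P. (2012). Geometric ergodicity of the Gibbs sampler for Bayesian quantile regression. *J. Multivariate Anal.* 112.

Lamnisos, D., Griffin, J. E. and Steel, M. F. J. (2009). Transdimensional sampling algorithms for Bayesian variable selection in classification problems with many more variables than observations. *J. Comput. Graph. Statist.* 18.

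Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* 309.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Qin, Q. (2023). Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Qin, Q. (2025). On spectral gap decomposition for Markov chains. arXiv:2504.01247.

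Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *Ann. Statist.* 47.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

## Appendix A: Proof of Lemma 3

Set $\varepsilon_i=0$ for $i\le0$, and let $\mathcal F_i$ be generated by the errors up to time $i$.

*(i)* By (A2), there is $\varrho<1$ such that $|y_i|\le C+C\sum_{j\ge0}\varrho^j|\varepsilon_{i-j}|$. With probability $1-O(1/n)$, $\max_i|\varepsilon_i|\le C\ell$ and $\sum_i\varepsilon_i^4\le Cn$. These bounds and Young's convolution inequality give the first two claims.

For the third, order the columns of the data matrix as the covariates followed by $(y_{i-j})_i$ for $j=\bar k,\dots,0$. Suppose that the columns preceding $(y_{i-j})_i$ have Gram matrix at least $cnI$, as the covariates do by (A2).

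The $i$th entries of these columns, and $y_{i-j}-\varepsilon_{i-j}$, are $\mathcal F_{i-j-1}$-measurable with bounded second moments. Their inner products with $(\varepsilon_{i-j})_i$ are therefore martingale sums with variance $O(n)$. For any fixed $\delta>0$, with probability $1-O(1/n)$, all of them are at most $\delta n$ in absolute value and $\sum_i\varepsilon_{i-j}^2\asymp n$.

Regress $(y_{i-j})_i$ on the preceding columns. The coefficients are bounded, so for small $\delta$ the residual has inner product at least $cn$ with $(\varepsilon_{i-j})_i$. Its norm is thus at least $c\sqrt n$. The enlarged Gram matrix, divided by $n$, has determinant at least $c$ and trace at most $C$. Its smallest eigenvalue is then bounded below, and induction proves (i).

*(ii)* Freedman's (1975) inequality states that a martingale sum with increments bounded by $b$ and total conditional variance at most $v$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$. In particular, it is at most $C(\ell\sqrt v+\ell^2b)$ outside an event of probability $2e^{-\ell^2}$.

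Multiply the $i$th summand in each of (6)–(8) by the predictable indicator of $|z_i|\le C\ell$. This changes nothing on the event in (i). Let $F$ be the distribution function of $f$, and put $\zeta_i=z_i^\top(\theta-\theta^0)$. Since $f$ is bounded and Lipschitz,
$$\Pr\{|r_i(\theta)|\le t\mid\mathcal F_{i-1}\}=2tf(\zeta_i)+O(t^2),\qquad\mathrm E[\operatorname{sgn}r_i(\theta)\mid\mathcal F_{i-1}]=1-2F(\zeta_i).$$
So the conditional means in (6) sum to $O(nt)$. Those in (7) and (8) sum to the stated linear terms up to $O(nt^2)$, using $\sum_i|z_i|^3\le Cn$.

For (6), take $b=1$ and $v=Cnt$. For each entry of (7) and (8), take $b=C\ell^2$ and $v=Cnt\ell^4$. In (8), this is valid because a sign changes with conditional probability at most $Ct|z_i|$. A union bound proves the three inequalities on a grid of mesh $n^{-2}$ in $(\theta,\Delta,t)$ that covers a slightly larger range.

Moving $\theta$ to the grid changes each residual by at most $1/n$. Thus (6) and (7) extend to all $(\theta,t)$ by monotonicity in $t$, using the positive semi-definite order for (7). The same move can change only the signs of residuals of size at most $1/n$. By (6), it changes $G$ by $O(\ell^3)$, which extends (8). ∎

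## Appendix B: Proof of Lemma 4

By Lemma 3(i) and Hölder's inequality, $\sum_i|v_i^\top\omega|\asymp n|\omega|$ for all $\omega$. Hence $D(\theta)\asymp n(1+|\theta|)$, so $|\hat\theta_k|\le C$ and $m_k\asymp1$.

The subgradient condition at $\hat\theta_k$ bounds the projection of $G(\hat\theta_k)$ onto $\Theta_k$ by $\sum_{r_i(\hat\theta_k)=0}|z_i|$. This is $O(\ell^3)$ by (6). For $\theta=\hat\theta_k$ and $\Delta\in\Theta_k$, the linear term in (10) can therefore be absorbed into the error terms.

Integrating $u$ out of (1) gives, up to a factor that depends only on $k$ and the prior, the function $e^{-V(\xi)}$, where
$$V(\xi)=\frac12\sum_i|\rho y_i-z_i^\top\psi|-(n-1)\log\rho+\frac{|\psi|^2}{2\sigma^2}.$$
This function is convex, so $\phi_k$ is log-concave.

Let $t=|\xi-\hat\xi_k|$, and suppose $t\le t_0$ for a small constant $t_0$. Since $D(\hat\theta_k)=2n/\hat\rho_k$,
$$V(\xi)-V(\hat\xi_k)=n\left(\frac\rho{\hat\rho_k}-1-\log\frac\rho{\hat\rho_k}\right)+\frac\rho2\big\{D(\psi/\rho)-D(\hat\theta_k)\big\}+O(t).$$
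By (10), this equals
$$\{1+O(t)+o(1)\}\,\frac n2\left[\Big(\frac\rho{\hat\rho_k}-1\Big)^2+\frac{(\psi-\rho\hat\theta_k)^\top H_k(\psi-\rho\hat\theta_k)}{\hat\rho_k}\right]+O(1).\tag{23}$$
The bracket is a quadratic form in $\xi-\hat\xi_k$ with eigenvalues $\asymp1$. Multiplied by $n/2$, it is the quadratic form in the exponent of $\mathcal N_k$.

Convexity extends the resulting lower bound to all $\xi$:
$$V(\xi)-V(\hat\xi_k)\ge cn\min(t^2,t)-C.\tag{24}$$
From (23) and (24),
$$\int e^{-V(\xi)}\,d\xi\asymp n^{-(d+1)/2}e^{-V(\hat\xi_k)}\asymp(2/e)^n\,n^{-(p+1)/2}\,n^{-b_k}.$$
This proves (i). After normalization, (24) gives the density bound in (ii), and integrating it gives the tail bound. Finally, (23) gives (iii). ∎
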